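\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uw}{\underline{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Adaptive ellipsoidal tube NMPC with exponential input-to-state stability and near-minimax local energy gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive nonlinear Model Predictive Control (NMPC) of constrained systems with affine parametric uncertainty and bounded disturbances. As in the ellipsoidal tube scheme of Buerger and Cannon, we assume a robust linear terminal law and a feasible initial convex problem. We modify that scheme so that practical stability is replaced by exponential input-to-state stability with respect to the realized disturbance. For sufficiently small disturbances, the same controller has an asymptotic energy gain that exceeds the largest optimal $H_\infty$ gain of the linearized plants by at most a prescribed margin. If the disturbance set contains a neighbourhood of the origin, no causal controller improves on that $H_\infty$ value uniformly over the parameter set. Given known-parameter designs that meet regularity and safety conditions on the whole disturbance set, their largest gain is approached on that set, with constants polynomial in the inverse margin. No excitation is assumed and all online problems are convex. An example shows that the stability estimate cannot be strengthened to an exponential convolution bound without losing near-optimality.
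\end{abstract}

\begin{IEEEkeywords}
nonlinear model predictive control, adaptive control, input-to-state stability, disturbance attenuation
\end{IEEEkeywords}

\section{Introduction}

Robust adaptive Model Predictive Control (MPC) enforces constraints for every model that the data have not excluded, while using those data to improve the control law~\cite{Lor19,Koh21}. Its response to disturbances can be judged in two ways. Input-to-state stability (ISS) asks that small disturbances cause small peaks in the state. The energy gain compares the accumulated cost with the disturbance energy. In adaptive control these aims compete. A slowly updated estimate predicts well on average, but arbitrarily small disturbances can steer it to a destabilizing value and cause a burst~\cite{And85}.

The closest work to ours is the ellipsoidal tube scheme of Buerger and Cannon~\cite{BC26}, which solves only convex problems online and needs only a local stabilizing law. Its state and cost bounds depend on the sizes of the uncertainty sets and do not vanish when the actual disturbance is zero. ISS is known for robust nonlinear MPC without adaptation~\cite{Lee25}. Adaptive schemes with least mean squares (LMS) estimates have a finite energy gain, up to a term in the initial parameter error~\cite{Lor19,Koh21}. K\"ohler~\cite{Koh26} recently extended such bounds to measurement noise, varying parameters and, for stable plants, large uncertainty, using soft state constraints. These gains are not shown to approach those attainable with a known model. Without constraints, minimax adaptive control gives prescribed or optimal energy gains for particular model classes~\cite{Did94,Pan98,Ran21,Ran26}, and peak criteria are optimized in~\cite{Sok85,Ho26}. Miller and Shahab~\cite{Mil18} obtain exponential convolution bounds for linear plants. We know of no earlier result giving ISS together with a near-optimal energy gain for constrained nonlinear plants with unknown parameters.

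This note obtains both for a modification of the algorithm in~\cite{BC26}. We assume initial feasibility and the terminal conditions of that paper, including the strict inequality in its Remark~2. For all admissible disturbances we prove constraint satisfaction and
\[
\|x_t\|\le c\hat\lambda^{t/2}\|x_0\|+C\max_{k<t}\|w_k\|,
\]
where $\hat\lambda<1$ is the contraction factor of the terminal law. For any prescribed $\epsilon>0$, the controller can be tuned so that its stage costs $\ell_k$ also satisfy
\[
\sum_{k<t}\ell_k\le(\bar\gamma^2+\epsilon)\sum_{k<t}\|w_k\|^2+c\|x_0\|^2+C\max_{k<t}\|w_k\|^2 .
\]
Here $\bar\gamma$ is the largest gain in a family of known-parameter designs satisfying Definition~\ref{def:design}, and the disturbances lie in the set for which that family was designed. For a fixed family, $C$ is polynomial in $1/\epsilon$. For a scaled-down disturbance set such a family always exists, with gains arbitrarily near the optimal $H_\infty$ gains of the linearized plants. If the origin is interior to the disturbance set, no causal controller does better than these gains. When the inverse square of the gain is smooth and concave in the parameter, $\bar\gamma$ can be replaced by the gain at the true parameter, although that parameter need never be identified.

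The controller blends two slowly updated estimates. One is trained only when the state is large compared with a running guess of the disturbance level, so small disturbances cannot mislead it. Moving weight to this estimate changes the storage function, which would normally spoil the energy gain. The main observation is that, during a burst, the slack in Jensen's inequality pays for a geometric increase of the weight. The other ingredients have precedents: dual-mode MPC~\cite{Mic93}, slow variation of $H_\infty$ designs~\cite{Zam91}, worst-case bounds for gradient estimators~\cite{Has96,Ces96}, relative dead zones~\cite{Kre86}, convex combinations of adaptive filters~\cite{Are06}, multiplicative weights that favour a baseline~\cite{Eve08}, and restarts with a larger guess of the disturbance~\cite{Che21}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:mpc} the tube optimization. Sections~\ref{sec:design} and~\ref{sec:learning} construct the adaptive terminal controller. Section~\ref{sec:stability} proves the closed loop guarantees, Section~\ref{sec:limits} gives lower bounds and examples, and Section~\ref{sec:conclusion} concludes.

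\textit{Notation:} We write $\|x\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|x\|_V^2=x^\top Vx$. Euclidean distance, projection onto $\Theta$ and convex hull are denoted by $\dist$, $\Pi_\Theta$ and $\co$, and $a_+=\max\{a,0\}$.

\section{Optimal control problem}\label{sec:problem}

The plant is that of~\cite[Sec.~II]{BC26}:
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{t+1}&=f(x_t,u_t,\theta^\ast)+w_t,\\
f(x,u,\theta)&=f_0(x,u)+\textstyle\sum_{i=1}^{n_\theta}\theta_if_i(x,u).
\end{aligned}
\end{equation}
The state $x_t\in\R^{n_x}$ is measured. It must remain in a polyhedron $\X$ and the input in a polytope $\U$, both having the origin in their interior. The unknown parameter $\theta^\ast$ and the disturbances $w_t$ belong to polytopes $\Theta_0$ and $\W$, with $0\in\W$. The functions $f_0,\ldots,f_{n_\theta}$ are differentiable and Lipschitz on $\X\times\U$ and vanish at the origin. A set estimator supplies polytopes with $\theta^\ast\in\Theta_t\subseteq\Theta_{t-1}$; the choice $\Theta_t\equiv\Theta_0$ is allowed. For $Q,R\succ0$ let
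\[
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2,\qquad \ell_t=\ell(x_t,u_t),
\]
and let $\bar w_t=\max_{k<t}\|w_k\|$, with $\bar w_0=0$.

\begin{assumption}\label{ass:term}
There are matrices $K$, $V\succ0$, finitely many matrices $\hat\Phi^{(j)}$, and scalars $\sigma,\hat\rho>0$, $\hat\lambda\in(0,1)$ with $\sigma^2<(1-\hat\lambda)\hat\rho^2$, such that the following hold. The set $\Omega=\{x:\|x\|_V\le\hat\rho\}$ satisfies $\Omega\subseteq\X$ and $K\Omega\subseteq\U$. On $\Omega\times\Theta_0$ we have $f(x,Kx,\theta)\in\co_j\{\hat\Phi^{(j)}x\}$. For all $j$, $x\in\R^{n_x}$ and $w\in\W$,
\begin{equation}\label{eq:lmi0}
\begin{aligned}
\|\hat\Phi^{(j)}x+w\|_V^2&\le\|x\|_V^2-\ell(x,Kx)+\sigma^2\\
&\le\hat\lambda\|x\|_V^2+\sigma^2 .
\end{aligned}
\end{equation}
\end{assumption}

Assumption~\ref{ass:term} is in force throughout. These quantities are computed in~\cite[Sec.~VI]{BC26} (if $\hat\lambda=0$ there, increase it slightly). The strict inequality is the condition used there to obtain a finite terminal horizon. Rescaling $x$ and $w$ in~\eqref{eq:lmi0} gives, for $x\in\Omega$, $\theta\in\Theta_0$, $\varsigma\in[0,1]$ and $w\in\varsigma\W$,
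\begin{equation}\label{eq:rob}
\begin{aligned}
\|f(x,Kx,\theta)+w\|_V^2&\le\|x\|_V^2-\ell(x,Kx)+\varsigma^2\sigma^2\\
&\le\hat\lambda\|x\|_V^2+\varsigma^2\sigma^2 .
\end{aligned}
\end{equation}
In particular $\|w\|_V\le\varsigma\sigma$, and $u=Kx$ keeps the state in $\Omega$. The same rescaling shows that $0\in\W$ is no restriction, since~\eqref{eq:lmi0} extends to $\co(\W\cup\{0\})$.

The results to be improved are~\cite[Thms.~2 and~3]{BC26}:
\begin{gather}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell_t\le
\frac{\bigl(\sigma+\hat\rho(d_{\hat\Phi}+d_\Theta L_f)\bigr)^2}{1-\hat\lambda^{1/2}},\label{eq:oldcost}\\
\|x_t\|\le\alpha_1(\|x_0\|,t)+\alpha_2(d_\W)+\alpha_3(d_\Theta)+\alpha_4(d_{\hat\Phi}).\label{eq:oldiss}
\end{gather}
Here $d_\W,d_\Theta,d_{\hat\Phi}$ measure the sizes of $\W$, $\Theta_0$ and $\{\hat\Phi^{(j)}\}$, $L_f$ is a Lipschitz constant, $\alpha_1\in\mathcal{KL}$ and $\alpha_2,\alpha_3,\alpha_4\in\mathcal K$.

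A controller is \emph{causal} if $u_t$ is a function of $x_0,\ldots,x_t$. It has \emph{asymptotic energy gain} at most $\gamma$ on a class of disturbance sequences if $\sup_t\sum_{k<t}(\ell_k-\gamma^2\|w_k\|^2)<\infty$ for each sequence in the class.

\section{Online MPC optimization}\label{sec:mpc}

We use the tubes of~\cite{BC26} to bring the state into $\Omega$ by time $N$. Let $f_K(x,v,\theta)=f(x,Kx+v,\theta)$. At time $t<N$, take a nominal trajectory $x^0_{k+1}=f_K(x^0_k,v^0_k,\theta^0)$, $t\le k<N$, with Jacobians $\Phi_k,B_k$. For given perturbation sets $\mathcal S,\mathcal V$, the construction in~\cite[Sec.~III and Lem.~1]{BC26} provides finitely many $C_k^{(j)},D_k^{(j)},\delta_k^{(q)}$ and scalars $\lambda_k\ge0$ such that
\begin{multline}\label{eq:linerr}
f_K(x_k^0+s,v_k^0+v,\theta)-x_{k+1}^0-\Phi_ks-B_kv\\
\in\co_{j,q}\{C_k^{(j)}s+D_k^{(j)}v+\delta_k^{(q)}\}
\end{multline}
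for $(s,v,\theta)\in\mathcal S\times\mathcal V\times\Theta_t$, and
\begin{equation}\label{eq:lamk}
\|(\Phi_k+C_k^{(j)})e+w\|_V^2\le\lambda_k\|e\|_V^2+\sigma^2
\end{equation}
for $e\in\R^{n_x}$, $w\in\W$. We call these quantities \emph{linearization data}. With $\T_k=\{x:\|x-x_k^0-z_k\|_V\le\beta_k\}$, the variables $z_k,v_k,\beta_k$ are constrained, for $t\le k<N$ and all $j,q$, by
\begin{equation}\label{eq:socp}
\begin{aligned}
&z_{k+1}=\Phi_kz_k+B_kv_k,\qquad v_k\in\mathcal V,\\
&\beta_{k+1}\ge(\lambda_k\beta_k^2+\sigma^2)^{\frac12}+\|C_k^{(j)}z_k+D_k^{(j)}v_k+\delta_k^{(q)}\|_V,\\
&\T_k\subseteq\X\cap(x_k^0+\mathcal S),\qquad K\T_k+v_k^0+v_k\subseteq\U,\\
&x_t\in\T_t,\qquad \|x_N^0+z_N\|_V+\beta_N\le\hat\rho .
\end{aligned}
\end{equation}
These are the second order cone constraints of~\cite{BC26}, with the perturbation bounds of its Section~III, a weaker terminal condition and no cost decrease condition. Initial feasibility is therefore no more demanding than there. Any convex objective may be used, for example the worst-case cost bound of~\cite{BC26}.

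\begin{algo}[Dual-mode tube MPC]\label{alg:mpc}
If $x_0\notin\Omega$, store linearization data and a point satisfying~\eqref{eq:socp} at $t=0$. Let $t_0$ be the first time at which $x_t\in\Omega$.
\begin{enumerate}
\item At each $t<t_0$, relinearize and optimize subject to~\eqref{eq:socp} any finite number of times. Whenever a feasible point is found, store it with its data. Apply $u_t=Kx_t+v_t^0+v_t$ using the stored values.
\item For $t\ge t_0$, use Algorithm~\ref{alg:term} below.
\end{enumerate}
\end{algo}

\section{Terminal laws for known parameters}\label{sec:design}

Applying $u=Kx$ inside $\Omega$ would already give ISS. However, $K$ must serve all of $\Theta_0$, and Section~\ref{sec:limits} shows that the resulting loss of performance can be arbitrarily large. We compete instead with laws designed separately for each $\theta$.

\begin{definition}\label{def:design}
Let $\varsigma\in(0,1]$ and $\Omega_0=\{x:\|x\|_V\le\rho_0\}$, where $\varsigma^2\sigma^2<(1-\hat\lambda)\rho_0^2$. A \emph{reference design} for $\varsigma\W$ assigns to each $\theta\in\Theta_0$ an ellipsoid $\E_\theta=\{x:\|x\|_{Z_\theta}\le1\}$ with $\Omega_0\subseteq\E_\theta\subseteq\Omega$, a law $\kappa_\theta:\E_\theta\to\U$, a function $P_\theta$ on $\R^{n_x}$ and a gain $\gamma(\theta)>0$. For some $\chi\in(0,1)$ and $L>0$, and all $\theta,\theta'\in\Theta_0$, $x\in\E_\theta$, $w,y\in\R^{n_x}$, we require
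\begin{gather}
\begin{aligned}
\ell(x,\kappa_\theta(x))+P_\theta\bigl(f(x,\kappa_\theta(x),\theta)+w\bigr)\quad&\\
\le P_\theta(x)+\gamma(\theta)^2\|w\|^2,&
\end{aligned}\label{eq:D1}\\
f(x,\kappa_\theta(x),\theta)+\varsigma\W\subseteq\chi\E_\theta,\label{eq:D2}\\
f(x,\kappa_\theta(x),\theta')+\W\subseteq\Omega .\label{eq:D3}
\end{gather}
In addition, $\gamma$ is bounded, $Z_\theta$ is Lipschitz in $\theta$, and
\begin{gather*}
\|\kappa_\theta(x)\|\le L\|x\|,\qquad \|y\|^2/L\le P_\theta(y)\le L\|y\|^2,\\
|P_\theta(y)-P_{\theta'}(y)|\le L\|\theta-\theta'\|\|y\|^2 .
\end{gather*}
\end{definition}

Conditions~\eqref{eq:D1} and~\eqref{eq:D2} concern only the plant with parameter $\theta$. Condition~\eqref{eq:D3} says that one step with the wrong law cannot leave $\Omega$. The law $\kappa_\theta$ may destabilize other plants in $\Theta_0$.

To construct such designs, let $A_\theta,B_\theta$ be the Jacobians of $f(\cdot,\cdot,\theta)$ at the origin. Call $(F,P,\gamma)$, with $P\succeq0$ and $\gamma>0$, a \emph{certificate} for $\theta$ if, for all $x,w$,
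\begin{equation}\label{eq:cert}
\ell(x,Fx)+\|(A_\theta+B_\theta F)x+w\|_P^2\le\|x\|_P^2+\gamma^2\|w\|^2 .
\end{equation}
The infimum $\gamma_\star(\theta)$ of such $\gamma$ is the optimal state feedback $H_\infty$ gain of the linearized plant.

\begin{lemma}\label{lem:local}
The function $\gamma_\star$ is finite, positive and continuous on $\Theta_0$. For each $\epsilon>0$ there are $\varsigma\in(0,1]$ and a reference design for $\varsigma\W$ with $\gamma(\theta)^2\le\gamma_\star(\theta)^2+\epsilon$ and
\begin{equation}\label{eq:small}
\ell(x,\kappa_\theta(x))+\|f(x,\kappa_\theta(x),\theta')+w\|_V^2\le\sigma^2+\epsilon
\end{equation}
for all $\theta,\theta'\in\Theta_0$, $x\in\E_\theta$ and $w\in\W$.
\end{lemma}

\begin{proof}
Linearizing~\eqref{eq:rob} with $\varsigma=0$ shows that $(K,2V,\gamma)$ is a certificate for large $\gamma$. Every certificate satisfies $Q+F^\top RF\preceq P\preceq\gamma^2I$. Thus $\gamma_\star>0$, and certificates with bounded $\gamma$ form a bounded set. Taking limits in~\eqref{eq:cert} shows that $\gamma_\star$ is lower semicontinuous.

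Replacing $(P,\gamma^2)$ by $((1+\delta)P,(1+\delta)\gamma^2+\delta)$, $\delta>0$, makes~\eqref{eq:cert} strict for $(x,w)\neq0$. A strict certificate remains valid for nearby $\theta$, so $\gamma_\star$ is also upper semicontinuous. With $S=P^{-1}$ and $Y=FS$, strictness is equivalent by Schur complements to
\begin{equation}\label{eq:lmi}
\left[\begin{smallmatrix}
S&0&(A_\theta S+B_\theta Y)^\top&S&Y^\top\\
\star&\gamma^2I&I&0&0\\
\star&\star&S&0&0\\
\star&\star&\star&Q^{-1}&0\\
\star&\star&\star&\star&R^{-1}
\end{smallmatrix}\right]\succ0 .
\end{equation}
Cover $\Theta_0$ by finitely many relatively open sets, on each of which one triple $(S,Y,\gamma^2)$ satisfies~\eqref{eq:lmi} and $\gamma^2\le\gamma_\star(\theta)^2+\epsilon$. Both conditions are convex in the triple. A Lipschitz partition of unity therefore gives a Lipschitz solution $(S_\theta,Y_\theta,\gamma(\theta)^2)$ on $\Theta_0$.

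Set $\kappa_\theta(x)=Y_\theta S_\theta^{-1}x$, $P_\theta(x)=x^\top S_\theta^{-1}x$ and $Z_\theta=S_\theta^{-1}/\beta^2$. By compactness,~\eqref{eq:cert} holds with a margin $\delta'(\|x\|^2+\|w\|^2)$, where $\delta'>0$ is independent of $\theta$. The linearization error is $o(\|x\|)$ uniformly in $\theta$, so~\eqref{eq:D1} holds for small $\beta$. For small $\beta$ we also have $\E_\theta\subseteq\Omega$ and $\kappa_\theta(\E_\theta)\subseteq\U$, and~\eqref{eq:D3} and~\eqref{eq:small} follow from $\|w\|_V\le\sigma<\hat\rho$. Finally,~\eqref{eq:D1} with $w=0$ gives $f(x,\kappa_\theta(x),\theta)\in\chi'\E_\theta$ for a uniform $\chi'<1$. Taking $\rho_0$ and then $\varsigma$ small gives the remaining conditions.
\end{proof}

\section{Online learning of system parameters}\label{sec:learning}

Fix a reference design and a positive, concave, continuously differentiable function $p$ on $\Theta_0$. The default is $p\equiv1$; other choices give gains that depend on $\theta^\ast$. Let $d$ be the Euclidean diameter of $\Theta_0$.

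The controller has tuning parameters $\nu\in(0,1)$, $m\ge3$ and $\eta\in(0,\nu)$. \emph{We fix $\nu$ sufficiently small and then $m$ sufficiently large. All statements below hold for every sufficiently small $\eta$.} The letter $c$ denotes positive constants, varying between occurrences, that depend only on the problem data (including $N$), the reference design and $p$. They are independent of $\nu,m,\eta$, of $\theta^\ast$ and of the trajectory.

Time is divided into \emph{epochs}. Each epoch has a fixed parameter set $\Theta$, a \emph{level} $\omega\ge0$, which is a guess of the disturbance amplitude, and a \emph{radius} $r=\eta^{-m}\omega$. The controller keeps two estimates $\vartheta_t^0,\vartheta_t^1\in\Theta$ with weights $\pi_t^0=1-\pi_t$ and $\pi_t^1=\pi_t$, and uses
\[
\hat\theta_t=\pi_t^0\vartheta_t^0+\pi_t^1\vartheta_t^1 .
\]
After measuring $x_{t+1}$ it forms
\[
e_t(\theta)=x_{t+1}-f(x_t,u_t,\theta),\qquad \uw_t=\min_{\theta\in\Theta}\|e_t(\theta)\|,
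\]
so that $\uw_t\le\|w_t\|$. The loss is $h_t=a_t^2/p$, where $a_t\ge0$ is given by
\begin{multline}\label{eq:loss}
a_t(\theta)^2=\dist\bigl(e_t(\theta),\eta\|x_t\|\mathbb B\bigr)^2\\
+\eta^{-2}\dist\bigl(e_t(\theta),\varsigma\W+\eta\|x_t\|\mathbb B\bigr)^2 .
\end{multline}
Since $e_t$ is affine, $a_t$ is convex and $a_t^2$ is differentiable. Concavity of $p$ then makes $h_t$ convex. The estimates are updated by
\begin{equation}\label{eq:update}
\vartheta_{t+1}^j=\Pi_\Theta\bigl(\vartheta_t^j-\eta^3r^{-2}\pi_t^j\nabla h_t(\vartheta_t^j)\bigr),\quad j=0,1 .
\end{equation}
We call $t$ a \emph{transfer step} if
\[
\|x_t\|\ge\frac{\omega}{\eta^2},\quad h_t(\hat\theta_t)\ge\nu\|x_t\|^2,\quad h_t(\vartheta_t^1)\le\eta\|x_t\|^2,
\]
that is, if the state is large and $\vartheta_t^1$ predicts well while $\hat\theta_t$ does not. The weight follows the first applicable line of
\begin{equation}\label{eq:weight}
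\pi_{t+1}=\begin{cases}
0&\text{if }\|x_{t+1}\|<\omega/\eta,\\
\min\{1,(1+\nu^2)\pi_t\}&\text{at a transfer step},\\
\max\{\pi_t,\eta\}&\text{otherwise}.
\end{cases}
\end{equation}

\begin{algo}[Adaptive terminal controller]\label{alg:term}
The first epoch starts at $t_0$ with $\omega=0$. An epoch starting at time $t$ is initialized in \emph{robust} mode with $\Theta=\Theta_t$, any $\vartheta_t^0,\vartheta_t^1\in\Theta$, and $\pi_t=H=E=0$. At each time $t$:
\begin{enumerate}
\item In \emph{adaptive} mode, change to robust mode if $\|x_t\|>r$ or $x_t\notin\E_{\hat\theta_t}$. We call this an \emph{exit}. In robust mode, change to adaptive mode and set $\pi_t=0$ if $\|x_t\|<\omega/\eta$ and $x_t\in\Omega_0$.
\item Apply $u_t=Kx_t$ in robust mode and $u_t=\kappa_{\hat\theta_t}(x_t)$ in adaptive mode. Measure $x_{t+1}$.
\item If $\uw_t>\omega$, start a new epoch at $t+1$ with level $2\uw_t$.
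\item Otherwise, in adaptive mode, perform~\eqref{eq:update} and~\eqref{eq:weight}, add $\pi_th_t(\vartheta_t^1)$ to $H$, and add $\|x_t\|^2$ to $E$. If $H>\eta^{-4}r^2$, start a new epoch at $t+1$ with level $2\omega$. Failing that, if $E>\eta^{-2m-3}r^2$, start one with level $\omega/2$.
\end{enumerate}
Variables that are not updated keep their values.
\end{algo}

Algorithm~\ref{alg:term} stores a fixed number of vectors and one parameter set. Each step needs a bounded number of convex quadratic programs. By~\eqref{eq:rob} and~\eqref{eq:D3},
\begin{equation}\label{eq:safe}
(x_t,u_t)\in\Omega\times\U\quad\text{for all }t\ge t_0 .
\end{equation}
Evaluating $e_t$ at the minimizer defining $\uw_t$ gives
\begin{equation}\label{eq:growth}
\begin{aligned}
\|x_{t+1}\|&\le c\|x_t\|+\uw_t&&\text{in either mode},\\
\|x_{t+1}\|_V&\le\hat\lambda^{\frac12}\|x_t\|_V+c\uw_t&&\text{in robust mode}.
\end{aligned}
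\end{equation}
In adaptive mode $\omega>0$ and $\|x_t\|\le r$. Moreover $\pi_t=0$ if $\|x_t\|<\omega/\eta$, and $\pi_t\ge\eta$ otherwise. An adaptive step with $\uw_t\le\omega$ is called a \emph{learning step}, and for such steps we put
\[
b_t=\pi_t^0h_t(\vartheta_t^0)+\pi_t^1h_t(\vartheta_t^1).
\]

\begin{lemma}\label{lem:est}
At each learning step, $\|\vartheta_{t+1}^j-\vartheta_t^j\|\le c\eta$ and
\begin{equation}\label{eq:gap}
b_t-h_t(\hat\theta_t)\ge\pi_t\bigl(h_t(\hat\theta_t)/c-h_t(\vartheta_t^1)\bigr)_+ .
\end{equation}
Sums over the learning steps of any interval within one epoch satisfy, for $j=0,1$,
\begin{equation}\label{eq:regret}
\sum\pi_t^jh_t(\vartheta_t^j)\le(1+c\eta)\sum\pi_t^jh_t(\theta^\ast)+c\eta^{-3}r^2 .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:growth}, $e_t$ and its Jacobian have norm at most $cr$ on $\Theta_0$. Hence $a_t\le cr/\eta$ and $\|\nabla h_t\|\le cra_t/\eta$. This bounds the change in~\eqref{eq:update} by $c\eta$, and gives $\|\nabla h_t\|^2\le c\eta^{-2}r^2h_t$. Since $\theta^\ast\in\Theta$, nonexpansiveness of $\Pi_\Theta$ and convexity of $h_t$ imply
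\begin{multline*}
\pi_t^j\bigl(h_t(\vartheta_t^j)-h_t(\theta^\ast)\bigr)\le c\eta\,\pi_t^jh_t(\vartheta_t^j)\\
+\frac{r^2}{2\eta^3}\bigl(\|\vartheta_t^j-\theta^\ast\|^2-\|\vartheta_{t+1}^j-\theta^\ast\|^2\bigr).
\end{multline*}
Summing proves~\eqref{eq:regret}.

For~\eqref{eq:gap}, let $\alpha_j=a_t(\vartheta_t^j)$ and $p_j=p(\vartheta_t^j)$, and let $\bar\alpha,\bar p$ be their averages with weights $\pi_t^j$. Convexity of $a_t$ and concavity of $p$ give $h_t(\hat\theta_t)\le\bar\alpha^2/\bar p$, while
\[
b_t-\frac{\bar\alpha^2}{\bar p}=\sum_{j=0}^1\pi_t^jp_j\Bigl(\frac{\bar\alpha}{\bar p}-\frac{\alpha_j}{p_j}\Bigr)^2\ge0 .
\]
Using $(y-z)^2\ge y^2/2-z^2$, the term $j=1$ is at least $\pi_t\bigl(\frac{p_1}{2\bar p}h_t(\hat\theta_t)-h_t(\vartheta_t^1)\bigr)$, and $p_1/\bar p\ge1/c$.
\end{proof}

For the current epoch define
\[
\Gamma=\sup_{\theta\in\Theta}p(\theta)\gamma(\theta)^2,\qquad
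\Psi_t=P_{\hat\theta_t}(x_t)+Ld\,\pi_t\frac{\omega^2}{\eta^2}.
\]
The second term of $\Psi_t$ is a reserve that pays for resetting $\pi_t$ to zero. Setting $x=0$ in~\eqref{eq:D1} shows that $1/c\le\Gamma\le c$. In adaptive mode and at exits, $\|x_t\|^2/c\le\Psi_t\le c\|x_t\|^2$.

\begin{lemma}\label{lem:diss}
If $t$ is an adaptive step and $t+1$ is in the same epoch, then
\begin{equation}\label{eq:diss}
(1-c\eta)\ell_t+\Psi_{t+1}-\Psi_t\le(\Gamma+c\eta)b_t .
\end{equation}
\end{lemma}

\begin{proof}
Put $e=e_t(\hat\theta_t)$ and $\Delta=\pi_{t+1}-\pi_t$. By~\eqref{eq:loss}, $\|e\|^2\le a_t(\hat\theta_t)^2+2\eta\|x_t\|\|e\|$. Apply~\eqref{eq:D1} with $\theta=\hat\theta_t$ and $w=e$, and note that
\begin{equation}\label{eq:move}
\|\hat\theta_{t+1}-\hat\theta_t\|\le c\eta+d|\Delta|
\end{equation}
by Lemma~\ref{lem:est}. The change of weight contributes at most $Ld(|\Delta|\|x_{t+1}\|^2+\Delta\,\omega^2/\eta^2)$ to $\Psi_{t+1}-\Psi_t$. By~\eqref{eq:weight}, $\Delta<0$ implies $\|x_{t+1}\|<\omega/\eta$, and $\Delta>0$ implies $\|x_{t+1}\|\ge\omega/\eta$. Therefore
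\begin{multline}\label{eq:raw}
\ell_t+\Psi_{t+1}-\Psi_t\le\Gamma h_t(\hat\theta_t)+c\eta(\|x_t\|^2+\|x_{t+1}\|^2)\\
+2Ld\,\Delta_+\|x_{t+1}\|^2 .
\end{multline}
Unless $t$ is a transfer step, $\Delta_+\le\eta$, and the last term is absorbed by the preceding one. At a transfer step,~\eqref{eq:growth} gives $\|x_{t+1}\|\le c\|x_t\|$, so the last term is at most $c\nu^2\pi_t\|x_t\|^2$. On the other hand,~\eqref{eq:gap} gives
\[
\Gamma\bigl(b_t-h_t(\hat\theta_t)\bigr)\ge\Gamma(\nu/c-\eta)\pi_t\|x_t\|^2 ,
\]
which is larger when $\nu$ is small and $\eta$ is small relative to $\nu$. In both cases the right side of~\eqref{eq:raw} is at most $\Gamma b_t+c\eta(\|x_t\|^2+\|x_{t+1}\|^2)$. To finish, use $\|x_t\|^2\le c\ell_t$ and $\|x_{t+1}\|^2\le c(\|x_t\|^2+h_t(\hat\theta_t))\le c(\ell_t+b_t)$.
\end{proof}

The next lemma shows that exits are either few or accompanied by a large loss.

\begin{lemma}\label{lem:exit}
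(i) An epoch contains at most $\eta^{-2m-2}$ exits with $\|x_t\|>r$. (ii) If an exit occurs at $t+1$ with $x_{t+1}\notin\E_{\hat\theta_{t+1}}$, then $b_t\ge1/\eta$.
\end{lemma}

\begin{proof}
(i) Consider a run of adaptive steps ending in such an exit at time $k_2$. The run began with $\|x\|<\omega/\eta$. Let $k_1-1$ be its last time with $\|x\|<\omega/\eta^2$. Then $\|x_{k_1}\|\le c\omega/\eta^2$, and for $k_1\le k\le k_2$ the weight $\pi_k$ is nondecreasing and at least $\eta$.

Suppose that $h_k(\vartheta_k^1)\le\eta\|x_k\|^2$ for all $k_1\le k<k_2$. If $h_k(\hat\theta_k)<\nu\|x_k\|^2$, then $\pi_{k+1}=\pi_k$, and~\eqref{eq:growth} and~\eqref{eq:raw} give
\[
\Psi_{k+1}-\Psi_k\le-\ell_k+c(\nu+\eta)\|x_k\|^2\le0 .
\]
Every other step is a transfer step. Such a step has $\pi_k<1$, because otherwise $\hat\theta_k=\vartheta_k^1$, contradicting $\eta<\nu$. By~\eqref{eq:weight} there are at most $n=1+\log(1/\eta)/\log(1+\nu^2)$ of them. By~\eqref{eq:growth}, each multiplies $\Psi$ by at most a constant $c_0>1$. Thus
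\[
\eta^{-2m}\omega^2<\|x_{k_2}\|^2\le c\,c_0^n\,\eta^{-4}\omega^2 .
\]
This is false for small $\eta$ if we choose
\[
m>2+\frac{\log c_0}{2\log(1+\nu^2)} .
\]
Hence some step of the run adds at least $\eta^2\|x_k\|^2\ge\omega^2/\eta^2$ to $H$. Since $H\le\eta^{-4}r^2$ while the epoch continues, (i) follows.

(ii) We first exclude a reset from $\pi_t>\eta$ to zero. Such a weight requires an earlier transfer step in the epoch, so $\omega/\eta^2\le c$ by~\eqref{eq:safe}. A reset would then give $\|x_{t+1}\|<\omega/\eta\le c\eta$, so that $x_{t+1}\in\Omega_0\subseteq\E_{\hat\theta_{t+1}}$. Hence $|\pi_{t+1}-\pi_t|\le\eta+\nu^2$.

If $b_t<1/\eta$, then $h_t(\hat\theta_t)<1/\eta$, and~\eqref{eq:loss} gives $\dist(e_t(\hat\theta_t),\varsigma\W)\le c\eta^{1/2}$. By~\eqref{eq:D2} and~\eqref{eq:move},
\[
\|x_{t+1}\|_{Z_{\hat\theta_{t+1}}}^2\le(\chi+c\eta^{1/2})^2+c(\eta+\nu^2)\le1,
\]
a contradiction.
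\end{proof}

\section{Recursive feasibility and stability}\label{sec:stability}

Throughout this section Assumption~\ref{ass:term} holds, and the plant is controlled by Algorithm~\ref{alg:mpc} with a reference design and tuning as in Section~\ref{sec:learning}. We call $x_0$ \emph{feasible} if $x_0\in\Omega$ or~\eqref{eq:socp} has a solution at $t=0$.

\begin{theorem}\label{thm:feas}
Let $x_0$ be feasible and $w_t\in\W$ for all $t$. Then~\eqref{eq:socp} is feasible with the stored data at every $t<t_0$, we have $t_0\le N$, and $(x_t,u_t)\in\X\times\U$ for all $t\ge0$. Moreover
\begin{equation}\label{eq:initial}
\max_{t\le t_0}\|x_t\|^2+\sum_{t<t_0}\ell_t\le c\|x_0\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the stored point is feasible at time $t<\min\{t_0,N\}$. Then $(x_t,u_t)\in\X\times\U$, and $e=x_t-x_t^0-z_t$ satisfies $\|e\|_V\le\beta_t$. The stored data are valid for $\theta^\ast$. By~\eqref{eq:linerr}, $x_{t+1}-x_{t+1}^0-z_{t+1}$ is therefore a convex combination of the vectors
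\[
(\Phi_t+C_t^{(j)})e+w_t+\bigl(C_t^{(j)}z_t+D_t^{(j)}v_t+\delta_t^{(q)}\bigr).
\]
By~\eqref{eq:lamk} and~\eqref{eq:socp}, each has $V$-norm at most $\beta_{t+1}$. So $x_{t+1}\in\T_{t+1}$, and the remainder of the stored point is feasible at $t+1$. Since $\T_N\subseteq\Omega$, we get $t_0\le N$, after which~\eqref{eq:safe} applies. For $t<t_0$ we have $\|x_t\|_V>\hat\rho$, hence $\|u_t\|+\|w_t\|\le c\|x_t\|$ and $\|x_{t+1}\|\le c\|x_t\|$. This gives~\eqref{eq:initial}.
\end{proof}

Write $\omega_t,r_t$ for the level and radius in force at time $t$.

\begin{lemma}\label{lem:level}
If an epoch ends with an increase of the level, the new level is at most twice the largest $\|w_k\|$ in that epoch. For all $t\ge t_0$,
\begin{equation}\label{eq:level}
\omega_t\le2\bar w_t,\qquad \|x_t\|\le c\hat\lambda^{t/2}\|x_0\|+cr_t .
\end{equation}
\end{lemma}

\begin{proof}
For an increase in step~3 of Algorithm~\ref{alg:term}, use $\uw_t\le\|w_t\|$. For step~4, suppose that $\|w_k\|\le\omega$ throughout the epoch. Whenever $\pi_k>0$ at a learning step we then have $\|w_k\|\le\eta\|x_k\|$, so $h_k(\theta^\ast)=0$. Now~\eqref{eq:regret} gives $H\le c\eta^{-3}r^2<\eta^{-4}r^2$. A doubling therefore requires some $\|w_k\|>\omega$. This proves the first assertion, and $\omega_t\le2\bar w_t$ follows by induction.

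Every step has $r_t\le2r_{t+1}$ and $\uw_t\le2\omega_{t+1}$, and robust steps have $r_t\le r_{t+1}$. By~\eqref{eq:growth} there is a constant $c_1$ with $\|x_{t+1}\|_V\le c_1r_{t+1}$ after an adaptive step, and $\|x_{t+1}\|_V\le\hat\lambda^{1/2}\|x_t\|_V+c_1r_{t+1}$ after a robust step. Induction gives
\[
\|x_t\|_V\le\hat\lambda^{(t-t_0)/2}\|x_{t_0}\|_V+\frac{c_1r_t}{1-\hat\lambda^{1/2}} .
\]
Now use~\eqref{eq:initial} and $t_0\le N$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Let $t_1\le t_2$ lie in one epoch, let $w_k\in\varsigma\W$ for $t_1\le k<t_2$, and put $J=\sum_{k=t_1}^{t_2}\ell_k$. Then
\begin{align}
J&\le c\|x_{t_1}\|^2+c\eta^{-2m-3}r^2,\label{eq:crude}\\
J&\le\Bigl(\frac{\Gamma}{p(\theta^\ast)}+c\eta\Bigr)\sum_{k=t_1}^{t_2-1}\|w_k\|^2\nonumber\\
&\qquad+c\|x_{t_1}\|^2+c\eta^{-2m-2}r^2 .\label{eq:sharp}
\end{align}
\end{lemma}

\begin{proof}
For $t_1\le k<t_2$ we have $\uw_k\le\omega$. At a robust step, either $\|x_k\|\ge\omega/\eta$ or $\|x_k\|_V>\rho_0$. By~\eqref{eq:growth} or~\eqref{eq:rob}, respectively, $\|x_k\|_V^2$ is multiplied by at most $(\hat\lambda^{1/2}+c\eta)^2$ or $\hat\lambda+\varsigma^2\sigma^2/\rho_0^2$. Both factors are bounded by some $q<1$ independent of $\eta$. A run of robust steps starting from $x$ thus costs at most $c\|x\|^2$.

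At an exit at time $k+1$, either $\|x_{k+1}\|>r\ge2\uw_k$, or $\|x_{k+1}\|_V>\rho_0$ and hence $\|w_k\|_V\le(\varsigma\sigma/\rho_0)\|x_{k+1}\|_V$. Since $\varsigma\sigma<\rho_0$, both cases give $\|x_{k+1}\|\le c\|x_k\|$. Hence $J\le c\|x_{t_1}\|^2+c\sum\|x_k\|^2$, where the sum runs over adaptive steps. The test on $E$ bounds this sum by $(\eta^{-2m-3}+1)r^2$, proving~\eqref{eq:crude}.

For~\eqref{eq:sharp}, let $W_k=\Psi_k$ at adaptive steps and $W_k=c_2\|x_k\|_V^2$ at robust steps. Choose $c_2\ge1/(1-q)$ so that $\Psi_k\le c_2\|x_k\|_V^2$ in adaptive mode. Robust steps $k<t_2$ then satisfy $\ell_k+W_{k+1}\le W_k$. Adaptive steps $k<t_2$ satisfy~\eqref{eq:diss} with $W$ in place of $\Psi$, plus a term $c\|x_{k+1}\|^2$ on the right if an exit follows.

By Lemma~\ref{lem:exit}(i), exits with $\|x_{k+1}\|>r$ contribute at most $c\eta^{-2m-2}r^2$ in total. Every other exit has $\|x_{k+1}\|^2\le c\le c\eta b_k$, by~\eqref{eq:safe} and Lemma~\ref{lem:exit}(ii). Also $\ell_{t_2}\le W_{t_2}$, by~\eqref{eq:rob} or~\eqref{eq:D1}. Summing gives
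\[
(1-c\eta)J\le W_{t_1}+(\Gamma+c\eta)\sum b_k+c\eta^{-2m-2}r^2,
\]
where the sum is over adaptive steps with $t_1\le k<t_2$. Finally, add~\eqref{eq:regret} for $j=0,1$, and note that $w_k\in\varsigma\W$ implies $h_k(\theta^\ast)\le\|w_k\|^2/p(\theta^\ast)$.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $x_0$ be feasible and $w_k\in\W$ for all $k$. For any $0\le\tau<t$ such that $w_k\in\varsigma\W$ for $\tau\le k<t$,
\begin{multline}\label{eq:main}
\sum_{k=\tau}^{t-1}\ell_k\le(\bar\gamma_\tau^2+c\eta)\sum_{k=\tau}^{t-1}\|w_k\|^2\\
+c\|x_0\|^2+c\eta^{-4m-3}\bar w_t^2,
\end{multline}
where
\[
\bar\gamma_\tau^2=\frac1{p(\theta^\ast)}\sup_{\theta\in\Theta_\tau}p(\theta)\gamma(\theta)^2 .
\]
In particular, $p\equiv1$ gives $\bar\gamma_\tau=\sup_{\Theta_\tau}\gamma$. If $\gamma^{-2}$ is concave and continuously differentiable, then $p=\gamma^{-2}$ gives $\bar\gamma_\tau=\gamma(\theta^\ast)$.
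\end{theorem}

\begin{proof}
By~\eqref{eq:initial}, and since $\bar\gamma_\tau$ is nonincreasing, we may assume $\tau\ge t_0$. The epochs divide $\{\tau,\ldots,t-1\}$ into intervals $I_0,\ldots,I_n$ with radii $r_{(0)},\ldots,r_{(n)}$. Apply~\eqref{eq:crude} to $I_0$. Apply~\eqref{eq:sharp} to the other intervals, whose parameter sets lie in $\Theta_\tau$. Bound the state at the start of each interval by~\eqref{eq:level}; the resulting terms in $x_0$ are dominated by a geometric series. The left side $J$ of~\eqref{eq:main} then satisfies
\begin{multline}\label{eq:sum}
J\le(\bar\gamma_\tau^2+c\eta)\sum_{k=\tau}^{t-1}\|w_k\|^2+c\|x_0\|^2\\
+c\eta^{-2m-3}r_{(0)}^2+c\eta^{-2m-2}\sum_{i=0}^nr_{(i)}^2 .
\end{multline}
Let $\mathcal D$ be the set of $i<n$ whose epoch ends by halving the level. The difference $r_{(i+1)}^2-r_{(i)}^2$ equals $-\frac34r_{(i)}^2$ for $i\in\mathcal D$ and is at least $3r_{(i)}^2$ otherwise. Telescoping gives
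\[
\sum_{i=0}^nr_{(i)}^2\le\frac43r_{(n)}^2+\frac54\sum_{i\in\mathcal D}r_{(i)}^2 .
\]
For $i\in\mathcal D\setminus\{0\}$ the interval $I_i$ is a whole epoch, and the test on $E$ gives $r_{(i)}^2\le c\eta^{2m+3}\sum_{k\in I_i}\ell_k$. The last term of~\eqref{eq:sum} is therefore at most $c\eta^{-2m-2}(r_{(0)}^2+r_{(n)}^2)+c\eta J$. All radii are at most $2\eta^{-m}\bar w_t$ by~\eqref{eq:level}. Moving $c\eta J$ to the left proves~\eqref{eq:main}.
\end{proof}

The stability estimate holds on the whole of $\W$, whatever the value of $\varsigma$.

\begin{theorem}\label{thm:iss}
Let $x_0$ be feasible and $w_t\in\W$ for all $t$. Then
\begin{equation}\label{eq:iss}
\|x_t\|\le c\hat\lambda^{t/2}\|x_0\|+c\eta^{-m}\bar w_t\quad\text{for all }t\ge0,
\end{equation}
and $\limsup_{t\to\infty}\|x_t\|\le c\eta^{-m}\limsup_{t\to\infty}\|w_t\|$.
\end{theorem}

\begin{proof}
Inequality~\eqref{eq:iss} follows from~\eqref{eq:initial} and~\eqref{eq:level}. Take any $\omega'>\limsup\|w_t\|$. If there are infinitely many epochs, Lemma~\ref{lem:level} shows that each sufficiently late one either halves the level or replaces it by a value at most $2\omega'$. So eventually $\omega_t\le2\omega'$, and~\eqref{eq:level} applies. Otherwise $E$ stays bounded in the last epoch, so $\|x_t\|^2$ is summable over adaptive steps. Then~\eqref{eq:growth} gives $\|x_{t+1}\|_V\le\hat\lambda^{1/2}\|x_t\|_V+c\|w_t\|+o(1)$, and hence $\limsup\|x_t\|\le c\omega'$.
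\end{proof}

Lemma~\ref{lem:local} removes the need to assume a reference design. This allows a direct comparison with~\eqref{eq:oldcost} and~\eqref{eq:oldiss}.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass:term}, for every $\epsilon>0$ there are $\varsigma\in(0,1]$, $C>0$ and a tuning of Algorithm~\ref{alg:mpc} such that, for all feasible $x_0$, all $\theta^\ast\in\Theta_0$ and all disturbances in $\W$:
\begin{enumerate}
\item[(i)] the constraints hold and $\|x_t\|\le C(\hat\lambda^{t/2}\|x_0\|+\bar w_t)$;
\item[(ii)] $\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell_t\le\sigma^2+\epsilon$;
\item[(iii)] if $w_k\in\varsigma\W$ for $\tau\le k<t$, then
\begin{multline*}
\sum_{k=\tau}^{t-1}\ell_k\le\Bigl(\max_{\theta\in\Theta_\tau}\gamma_\star(\theta)^2+\epsilon\Bigr)\sum_{k=\tau}^{t-1}\|w_k\|^2\\
+C(\|x_0\|^2+\bar w_t^2).
\end{multline*}
\end{enumerate}
If $\gamma_\star^{-2}$ is concave, the tuning can be chosen so that the maximum in (iii) is replaced by $\gamma_\star(\theta^\ast)^2$.
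\end{corollary}

\begin{proof}
Use the design of Lemma~\ref{lem:local} with a margin smaller than $\epsilon$, take $p\equiv1$, and take $\eta$ small. Theorems~\ref{thm:feas}--\ref{thm:iss} give (i) and (iii). By~\eqref{eq:rob} and~\eqref{eq:small}, both modes satisfy $\ell_t+\|x_{t+1}\|_V^2\le\|x_t\|_V^2+\sigma^2+\epsilon$, which gives (ii). In the concave case take $p(\theta)=\max_{\theta'\in\Theta_0}\{\gamma_\star(\theta')^{-2}-M\|\theta-\theta'\|^2\}$. This Moreau envelope is concave and continuously differentiable, is positive on $\Theta_0$, and tends uniformly to $\gamma_\star^{-2}$ there as $M\to\infty$. A large $M$ and a small margin in Lemma~\ref{lem:local} give $\bar\gamma_\tau^2\le\gamma_\star(\theta^\ast)^2+\epsilon/2$.
\end{proof}

\begin{remark}
Part (i) removes both offsets from~\eqref{eq:oldiss} and replaces $d_\W$ by the realized amplitude. Part (ii) removes, up to $\epsilon$, the offsets and the factor $(1-\hat\lambda^{1/2})^{-1}$ from~\eqref{eq:oldcost}. The additive term in (iii) vanishes with the initial state and the disturbance, unlike the parameter error terms in~\cite{Lor19,Koh21,Koh26}. The polynomial dependence on $1/\eta$ in Theorems~\ref{thm:cost} and~\ref{thm:iss} is for a fixed reference design. In Corollary~\ref{cor:main} the design varies with $\epsilon$, and we claim no rate for $C$ or $\varsigma$.
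\end{remark}

\section{Performance limits and examples}\label{sec:limits}

We first show that the gain in Corollary~\ref{cor:main} is optimal up to $\epsilon$. The proof adapts the classical linear-quadratic game argument~\cite{Bas95} to small disturbances.

\begin{theorem}\label{thm:lower}
Let $0$ be interior to $\W$, let $\varsigma\in(0,1]$, and let $0<\gamma<\gamma_\star(\theta^\ast)$. No causal controller that respects the constraints, even one that knows $\theta^\ast$, has asymptotic energy gain at most $\gamma$ on disturbances in $\varsigma\W$.
\end{theorem}

\begin{proof}
Write $A,B$ for $A_{\theta^\ast},B_{\theta^\ast}$ and fix $\gamma_1\in(\gamma,\gamma_\star(\theta^\ast))$. Set $M_0=0$ and, while $M_k\prec\gamma_1^2I$, define
\begin{multline*}
\|x\|_{M_{k+1}}^2=\min_u\max_w\bigl\{\ell(x,u)-\gamma_1^2\|w\|^2\\
+\|Ax+Bu+w\|_{M_k}^2\bigr\}.
\end{multline*}
The matrices $M_k$ are nondecreasing. The maximizer is linear in $(x,u)$, and the minimizer $F_kx$ satisfies $F_k^\top RF_k\preceq M_{k+1}$. If the recursion never stopped, a limit point of $(F_k,M_k,\gamma_1)$ would be a certificate, which is impossible. So $\|\xi\|_{M_n}\ge\gamma_1$ for some $n$ and some unit vector $\xi$.

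We construct the disturbance in rounds, counting time from the start of each round. For a small $\delta>0$ take $w_0=\pm\delta\xi$, with the sign chosen so that $\|x_1\|_{M_n}\ge\gamma_1\delta$. For $k=1,\ldots,n$ let $G_k=\delta^2+\sum_{i=1}^{k-1}\|\tilde w_i\|^2$. If $\ell_k\ge\gamma_1^2G_k$, set $w_k=0$ and end the round. Otherwise let $\tilde w_k$ be the maximizer for $M_{n-k}$ at $(x_k,u_k)$, and choose $w_k$ so that $x_{k+1}=Ax_k+Bu_k+\tilde w_k$.

Let $G=\delta^2+\sum\|\tilde w_i\|^2$ at the end of the round. The cost of the round is at least $\gamma_1^2G$. This is immediate if it ends early, and otherwise follows by summing
\[
\|x_k\|_{M_{n-k+1}}^2\le\ell_k-\gamma_1^2\|\tilde w_k\|^2+\|x_{k+1}\|_{M_{n-k}}^2 .
\]
Whenever $\tilde w_k$ is defined we have $\ell_k<\gamma_1^2G_k$, so $x_k,u_k,\tilde w_k=O(\delta)$ by induction, uniformly over rounds. Differentiability gives $w_k-\tilde w_k=o(\delta)$. For small $\delta$ the disturbances thus lie in $\varsigma\W$ and have energy $(1+o(1))G$. Each round then increases $\sum(\ell_k-\gamma^2\|w_k\|^2)$ by at least $(\gamma_1^2-\gamma^2)\delta^2/2$.
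\end{proof}

As a first example, consider the scalar plant
\begin{equation}\label{eq:ex}
x_{t+1}=\theta^\ast\phi(x_t)+u_t+w_t,\qquad \W=[-1,1],
\end{equation}
with $Q=1$, where $\phi(0)=0$, $\phi'(0)=1$ and $|\phi'|\le1$. Let $R\le1/3$, $\Theta_0=[-\bar\theta,\bar\theta]$ with $0<\bar\theta<1$, $g=1/(1-\bar\theta)$, and $\X=\U=[-5g,5g]$. The inequality
\begin{equation}\label{eq:scalar}
(zx+w)^2\le zx^2+w^2/(1-z),\qquad 0\le z<1,
\end{equation}
verifies Assumption~\ref{ass:term} with $K=0$, $\hat\Phi^{(j)}=\pm\bar\theta$, $V=\sigma=g$, $\hat\lambda=\bar\theta$ and $\Omega=\X$. No admissible choice has $\sigma<g$. Indeed, one of $K\pm\bar\theta$ has modulus at least $\bar\theta$, and a constant or alternating unit disturbance gives that linear system an average cost of at least $g^2$.

A reference design for the whole of $\W$ is given by $\Omega_0=\E_\theta=[-2g,2g]$ and
\[
\kappa_\theta=-\theta\phi,\qquad \gamma(\theta)^2=1+R\theta^2,\qquad P_\theta(x)=\gamma(\theta)^2x^2 .
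\]
It is optimal: by the same two disturbances, a certificate with closed loop pole $z$ has squared gain at least
\[
\frac{1+R(z-\theta)^2}{(1-|z|)^2}\ge\frac{1+R\theta^2-|z|}{1-|z|}\ge1+R\theta^2 .
\]
Since $3R\theta^2\le1$, the function $\gamma^{-2}$ is concave. Theorem~\ref{thm:cost} therefore gives the squared gain $\gamma_\star(\theta^\ast)^2+c\eta\le\frac43+c\eta$ for every $\theta^\ast$ and all disturbances in $\W$. The average cost obeys the same bound. By contrast, the right side of~\eqref{eq:oldcost} is at least $(1-\bar\theta)^{-2}$, which is unbounded as $\bar\theta\to1$.

One might hope to replace~\eqref{eq:iss} by a convolution bound of the kind proved in~\cite{Mil18}. This is impossible, even with arbitrary constants.

\begin{proposition}\label{prop:memory}
In this example take $\phi(x)=x$, $\bar\theta=0.9$, $R=0.01$ and $x_0=0$, so that $\max_{\Theta_0}\gamma_\star^2=1.0081$. Suppose that a causal controller satisfies
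\begin{equation}\label{eq:conv}
|x_t|\le C\sum_{k<t}\varrho^{t-1-k}|w_k|
\end{equation}
for some $C>0$ and $\varrho\in(0,1)$, and for all $t$, all $\theta^\ast\in\Theta_0$ and all disturbances in $\W$. Then its squared asymptotic energy gain for $\theta^\ast=0.9$ is at least $1.025$.
\end{proposition}

\begin{proof}
Let $\theta^\ast=0.9$ and $v_t=u_t+0.9x_t$, so that $x_{t+1}=v_t+w_t$. The same trajectory arises from the parameter $-0.9$ with disturbance $w_t'=w_t+1.8x_t$. Thus~\eqref{eq:conv} applies to both $w$ and $w'$ as long as both remain in $\W$.

Fix a small $\delta>0$. Begin a round at a time $t$ when $|x_t|\le\delta$ and $\sum_{k<t}\varrho^{t-1-k}|w_k'|\le\delta$. Choose $w_t=\pm\delta$ so that $|x_{t+1}|\ge\delta$. At subsequent times $k$, while $|v_k|\le0.3|x_k|$, take $w_k=-1.8x_k$. Then $w_k'=0$ and $|x_{k+1}|\ge1.5|x_k|$. Since $|w_t'|\le2.8\delta$, the bound~\eqref{eq:conv} for $w'$ keeps these states below $4C\delta$. So there is a first time $\tau>t$ with $|v_\tau|>0.3|x_\tau|$. The energy used in the round before $\tau$ is at most
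\[
\delta^2+3.24\,x_\tau^2\sum_{i\ge1}(4/9)^i\le3.6\,x_\tau^2\le40\,v_\tau^2 .
\]
Now take $w_\tau=40v_\tau$. The round has energy at most $1640v_\tau^2$ and cost at least $x_{\tau+1}^2=1681v_\tau^2$, a ratio of at least $1.025$. Then set $w=0$, for at least one step, until the next round can begin. This happens in finite time because~\eqref{eq:conv} for $w$ gives $x_k\to0$ and hence $w_k'\to0$.

It remains to check the amplitudes. The choice $w_\tau'=0$ was also available, so causality and~\eqref{eq:conv} give $|v_\tau-1.8x_\tau|\le4C\delta$, whence $|v_\tau|\le12C\delta$. So $w=O(\delta)$, and by~\eqref{eq:conv} also $x=O(\delta)$ and $w'=O(\delta)$, uniformly over rounds. For small $\delta$, induction on time keeps both sequences in $\W$. Each round has energy at least $\delta^2$, so $\sum(\ell_k-\gamma^2w_k^2)$ is unbounded above for every $\gamma^2<1.025$.
\end{proof}

A second example shows that the concavity condition in Theorem~\ref{thm:cost} cannot simply be dropped. In~\eqref{eq:ex} take $\phi(x)=x$, $\Theta_0=[\frac14,\frac12]$, $R=100$, $\X=[-3,3]$ and $\U=[-\frac12,\frac12]$. Assumption~\ref{ass:term} holds with $K=0$, $V=\sigma=2$, $\hat\lambda=\frac12$ and $\Omega=\X$. Put $F_\theta=-1/(R(1-\theta))$. By~\eqref{eq:scalar}, a reference design for $\W$ is given by $\Omega_0=\E_\theta=\X$, $\kappa_\theta(x)=F_\theta x$ and
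\[
P_\theta(x)=\frac{1+RF_\theta^2}{1-\theta-F_\theta}\,x^2,\qquad \gamma(\theta)^{-2}=(1-\theta)^2+\frac1R .
\]

\begin{proposition}
In the second example let $x_0=\frac12$. There is $\epsilon>0$ such that no causal controller with inputs in $\U$ has squared asymptotic energy gain at most $\gamma(\theta^\ast)^2+\epsilon$, on disturbances in $\W$, for both $\theta^\ast=\frac14$ and $\theta^\ast=\frac12$.
\end{proposition}

\begin{proof}
For either parameter $\theta$, the disturbance $w_t=(1-\theta)/2-u_t$ lies in $\W$ and keeps $x_t=\frac12$. The inputs are therefore the same in both cases. Expanding the squares gives
\[
\ell_t-\gamma(\theta)^2w_t^2=R\,\gamma(\theta)^2(1-\theta)^2(u_t-F_\theta/2)^2 .
\]
Since $F_{1/4}\ne F_{1/2}$, the sum of these two expressions is at least a constant $\epsilon_1>0$. As $w_t^2\le1$, the claim holds for any $\epsilon<\epsilon_1/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

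Given a robust linear terminal law and initial feasibility, ellipsoidal tube NMPC can be made exponentially ISS while its energy gain for small disturbances approaches the largest known-parameter $H_\infty$ gain over the parameter set. With a reference design for the whole disturbance set, the gain bound holds on that set. No excitation is required. Near-optimality is in general lost if the controller must forget past disturbances at a uniform exponential rate.

These guarantees concern the modified controller, and we make no claim that the original algorithm of~\cite{BC26} has them. The tuning was chosen to keep the proofs short. The exponent $m$ depends on the problem and may be large, and the controller has not been tested numerically. We do not know whether the ISS constant must grow as the margin on the energy gain tends to zero.

\end{document}
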